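# Robust Adaptive MPC under Limited Control Authority: Compensating Lipschitz Matched Uncertainty in Linear Plants with Only a Sampling Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained control of stabilizable linear systems with a bounded matched uncertainty that is Lipschitz in time and state, and a bounded unmatched disturbance. The uncertainty-compensation MPC of Tao, Zhao, Kolmanovsky and Hovakimyan enforces convex compact constraints and a tube around a nominal trajectory, provided that the actuators can cancel the whole matched uncertainty. We replace this requirement by a condition that is necessary and sufficient up to margins that vanish with the sampling period $T$. For small $T$, if any deterministic causal controller meets the constraints and the tube with $O(T)$ margins, even one that measures both uncertainties continuously, then a controller using only exact state samples meets them too. Without unmatched disturbance, the required state margin decays to $O(T^2)$. Examples show that these orders cannot be improved in general. For constant tubes and nominal trajectories that converge at a known rate, a finite but exponentially large computation returns a controller or proves that none has the $O(T)$ margins. In a tractable special case, partial cancellation and feedback are designed jointly by linear matrix inequalities.

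## 1 Introduction

A controller with bounded actuators must divide its authority between following a plan and opposing uncertainty. Model predictive control (MPC) usually makes this division by tightening the constraints on the plan. *Tube MPC* reserves enough room for an ancillary feedback to absorb all disturbances of a given amplitude [2, 3]. *Adaptive MPC* learns from measurements, most often within a parametric model, as in the recent schemes [4, 5]. State-dependent uncertainty sets are estimated online in [6]. These methods give sufficient conditions for their guarantees.

*Uncertainty-compensation-based MPC* estimates the matched uncertainty and subtracts it from the input. This has been done with integral sliding modes [7] and with disturbance observers [8]. Building on [9], Tao, Zhao, Kolmanovsky and Hovakimyan [1] use an $\mathcal L_1$ adaptive controller and call the result UC-MPC. Their main theorem [1, Theorem 1] states that the constraints hold and that the state stays in a computable tube around the nominal trajectory.

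That theorem leaves three issues open. First, its input tightening includes the full amplitude of the matched uncertainty, so it says nothing when one actuator is weaker than the uncertainty in its channel. Partial cancellation is posed as future work in [1, Section 8]. Second, the tightened sets are assumed nonempty. A joint design enforcing this is described as intractable, because the compensation error depends on the feedback gain [1, Section 6.3]. Third, when the design fails, one does not learn whether another controller would succeed.

Answers to the third issue exist for other uncertainty models. Approximately complete synthesis is known for discrete-time systems with disturbances in a fixed set [10, 11], and games over parameter sets are used for adaptive synthesis in [12]. Closest to our construction is *control with a guide* [13]. Kryazhimskii [14] and Serkov [15] feed a reconstructed disturbance to a simulated plant. On a finite horizon, and in the limit of fast sampling, they recover the guarantee of nonanticipative strategies. A new difficulty appears for an unknown Lipschitz function: the admissible disturbance signals depend on the trajectory, so a signal reconstructed from the plant is generally inadmissible for the simulation. Online selection of consistent models is studied in [16], where the guarantee allows finitely many violations.

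**Contributions:** For the plant and uncertainty class of [1], with exact state samples and a small period $T$, we prove the following.

1. The conclusion of [1, Theorem 1] can be achieved whenever *any* deterministic causal controller achieves it with $O(T)$ margins (Theorem 1(a)). Full cancellation is not required, the horizon is infinite, and the Lipschitz constants and amplitude bounds are not inflated.
2. For constant tubes and nominal trajectories converging at a known rate, that controller need not be known. A finite game yields a design or an impossibility certificate (Theorem 1(b),(c)).
3. The orders of the margins are optimal in the worst case over plants (Theorem 2). For fixed gains, the bounds of [1] lose at least order $\sqrt T$ in the state or the input (Remark 2).
4. Partial cancellation and feedback admit a joint convex design once a few scalars are fixed (Lemma 3, Corollary 1). Every case covered by [1, Theorem 1] is covered here with a strictly smaller tube (Corollary 2).

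The guide comes from [13–15]. Lipschitz envelopes are due to McShane [17] and are standard in set-membership identification [18]. One-step-delayed compensation with $O(T^2)$ accuracy is known from sampled sliding-mode control [19]. The new step is to apply the envelopes to the *guide's* history instead of the plant's. The guide then stays exactly admissible, and the estimation errors do not accumulate.

*Notations:* All vector and matrix norms are $\infty$-norms, and $\Omega(r)=\{\xi:\|\xi\|\le r\}$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and Pontryagin difference, and $B^\dagger=(B^\top B)^{-1}B^\top$. For $a\le b$, $\operatorname{med}(a,s,b)=\max\{a,\min\{s,b\}\}$. We write $t_k=kT$, $I_k=[t_k,t_{k+1})$, and $\langle h\rangle_k=T^{-1}\int_{I_k}h$. Inputs that agree almost everywhere are identified.

## 2 Problem Statement

The plant is
$$\dot x=Ax+B\big(u+f(t,x)\big)+B_uw,\qquad x(0)=x_0, \tag{1}$$
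with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. As in [1], $(A,B)$ is stabilizable, $[B\ B_u]$ is invertible, and $B_u^\top B=0$. Thus $BB^\dagger+B_uB_u^\dagger=I$. If $m=n$, all terms involving $B_u$ are absent. The constraint sets $\mathcal X$ and $\mathcal U$ are convex and compact.

**Assumption 1.** There are known constants $L_j\ge0$, $l_j>0$, $b_{f_j}\ge0$ and known $L_j$-Lipschitz functions $\beta_j:\mathbb R^n\to[0,b_{f_j}]$ such that
$$|f_j(t,x)-f_j(\tau,\xi)|\le\varrho_j(t,x;\tau,\xi)\triangleq L_j\|x-\xi\|+l_j|t-\tau|, \tag{2a}$$
$$|f_j(t,x)|\le\beta_j(x) \tag{2b}$$
for all arguments and $j=1,\dots,m$. The signal $w$ is measurable, with values in a known box $W=\{\omega:|\omega_i|\le b_{w_i}\}$.

Let $\mathcal F$ and $\mathcal W$ be the sets of all such $f$ and $w$. Put $L=\max_jL_j$, $l=\max_jl_j$ and $b_w=\max_ib_{w_i}$, with $b_w=0$ if $m=n$.

**Remark 1 (Local bounds).** Constant $\beta_j$ give the bounds of [1]. For a locally Lipschitz $f$, it suffices that (2) hold on $\mathcal X$. Indeed, extend $f_j$ by $\inf_{\tau\ge0,\,\xi\in\mathcal X}[f_j(\tau,\xi)+\varrho_j(\cdot,\cdot;\tau,\xi)]$ and clip the result to $[-\beta_j,\beta_j]$. The extension belongs to $\mathcal F$, and any of its trajectories that stays in $\mathcal X$ is the trajectory of the original plant.

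A nominal MPC, which does not depend on $(f,w)$, generates bounded signals satisfying
$$\dot x_{\rm n}=Ax_{\rm n}+Bu_{\rm n},\qquad x_{\rm n}(0)=x_0. \tag{3}$$
Given closed tube sections $\tilde{\mathcal X}(t)$, we seek the conclusion of [1, Theorem 1]:
$$x(t)\in\mathcal X,\quad u(t)\in\mathcal U,\quad x(t)-x_{\rm n}(t)\in\tilde{\mathcal X}(t),\qquad\forall t\ge0,\ \forall(f,w)\in\mathcal F\times\mathcal W. \tag{4}$$

**Definition 1.** An *ideal controller* $\pi$ assigns a locally bounded measurable input to each $(f,w)\in\mathcal F\times\mathcal W$, subject to the following causality rule. Let $x$ be the resulting trajectory. If $f'(s,x(s))=f(s,x(s))$ for all $s\le\tau$ and $w'=w$ almost everywhere on $[0,\tau]$, then $\pi(f',w')=\pi(f,w)$ on $[0,\tau]$.

We call $\pi$ *admissible* if it always keeps $x\in\mathcal X$ and $u\in\mathcal U$. A *sampled-data controller* chooses the input waveform on $I_k$ as a function of $x(t_0),\dots,x(t_k)$.

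An ideal controller may use the present and past values of $x$, $f(t,x(t))$ and $w$, and all of $x_{\rm n}$. It may be nonlinear, discontinuous and adaptive. Every well-posed deterministic feedback, including every sampled-data controller, is an ideal controller.

**Definition 2.** Let $\mathcal C(t)=\mathcal X\cap(x_{\rm n}(t)+\tilde{\mathcal X}(t))$. A controller *achieves (4) with margins* $(\varepsilon_x,\varepsilon_u)$ if, for all $t$ and all $(f,w)$,
$$x(t)\in\mathcal C(t)\ominus\Omega(\varepsilon_x(t)),\qquad u(t)\in\mathcal U\ominus\Omega(\varepsilon_u).$$

**Our objectives** are:

- (O1) to achieve (4) from samples whenever an ideal controller achieves it with small margins;
- (O2) to do so without being given that controller; and
- (O3) to determine how small the margins can be.

## 3 Overview of the Guided UC-MPC Framework

The framework has three parts. The nominal MPC generates $x_{\rm n}$. A *guide* $(x_{\rm g},u_{\rm g})$ simulates an ideal controller $\pi$ against a model of the uncertainty. A compensator generates a correction $u_{{\rm a},k}$ that keeps the plant near the guide. A constant $u_0\in\mathcal U$ is applied on $I_0$, and afterwards **the control law is**
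$$u(t)=u_{\rm g}(t)+u_{{\rm a},k},\qquad t\in I_k,\quad k\ge1. \tag{5}$$
The whole segment on $I_k$ is computed at time $t_k$.

In [1], the adaptive input cancels $f$. Here it cancels only the difference between $f$ and the guide's model, which will be $O(T)$. The ideal controller decides how much of $f$ to oppose and with which actuators. This is why full cancellation is unnecessary.

Since $\pi$ may be discontinuous, its guarantee is available only for models lying exactly in $\mathcal F\times\mathcal W$. Section 4 constructs such models, and Section 5 bounds the distance between plant and guide.

## 4 Consistent Uncertainty Models for the Guide

At each $t_k$, $k\ge1$, the guide receives a vector $\hat f_k\in\mathbb R^m$ and a value $w_{{\rm g},k}\in W$. We set $w_{{\rm g},0}=0$. For $k\ge2$, it has already produced its state $x_{\rm g}$ and its matched signal $d$ on $[0,t_k]$. Define the envelopes
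$$\begin{aligned}
\overline f^k_j(t,\xi)&=\min\Big\{\beta_j(\xi),\ \inf_{s\le t_k}\big[d_j(s)+\varrho_j(t,\xi;s,x_{\rm g}(s))\big]\Big\},\\
\underline f^k_j(t,\xi)&=\max\Big\{-\beta_j(\xi),\ \sup_{s\le t_k}\big[d_j(s)-\varrho_j(t,\xi;s,x_{\rm g}(s))\big]\Big\}.
\end{aligned} \tag{6}$$
For $k=1$, set $\overline f^1_j=\beta_j$ and $\underline f^1_j=-\beta_j$. The **model** is
$$f^k_j=\operatorname{med}\big(\underline f^k_j,\ \hat f_{k,j},\ \overline f^k_j\big). \tag{7}$$
Let $w^k$ equal $w_{{\rm g},i}$ on $I_i$ for $i\le k$, and zero afterwards. The $k$th *run* is the trajectory of (1) under $\pi$ and $(f^k,w^k)$ on $[0,t_{k+1}]$. It defines $x_{\rm g}$, $u_{\rm g}$ and $d(t)=f^k(t,x_{\rm g}(t))$ on that interval.

**Lemma 1.** Let $\pi$ be an ideal controller, and let $\hat f_k\in\mathbb R^m$ and $w_{{\rm g},k}\in W$ be arbitrary.

(i) Each $f^k$ belongs to $\mathcal F$, and each run extends the preceding one. The pair $(x_{\rm g},u_{\rm g})$ on $[0,\infty)$ is the trajectory of $\pi$ for a single element of $\mathcal F\times\mathcal W$.

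(ii) For every $f\in\mathcal F$ and $N\ge1$,
$$\sup_{t\le t_{N+1}}\|d(t)-f(t,x_{\rm g}(t))\|\le\max_{1\le k\le N}\ \sup_{t\in[t_{k-1},t_{k+1}]}\|\hat f_k-f(t,x_{\rm g}(t))\|. \tag{8}$$

The proof is in the appendix. Past estimation errors remain in the envelopes, but only their maximum enters (8). This makes an infinite-horizon guarantee possible.

## 5 Sampled-Data Compensation with Uniform Performance Bounds

Write $\tilde x=x-x_{\rm g}$ and $\tilde x_k=\tilde x(t_k)$. Fix any $K_e$ for which $A_e=A+BK_e$ is Hurwitz. The **estimation law** starts from
$$\hat f_1=B^\dagger\Big(\frac{x(T)-x_0}{T}-Ax_0\Big)-u_0,\qquad\delta_1=0,\qquad w_{{\rm g},1}=0. \tag{9}$$
For $k\ge1$, it sets
$$\begin{aligned}
\hat\sigma_{k+1}&=\frac{\tilde x_{k+1}-\tilde x_k}{T}-A\tilde x_k-B\big(u_{{\rm a},k}-\langle d\rangle_k\big)+B_uw_{{\rm g},k},\\
\hat f_{k+1}&=B^\dagger\hat\sigma_{k+1},\qquad\delta_{k+1}=\hat f_{k+1}-\langle d\rangle_k,\\
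\hat w_{k+1}&=B_u^\dagger\hat\sigma_{k+1},\qquad w_{{\rm g},k+1}=\operatorname{sat}_W(\hat w_{k+1}),
\end{aligned} \tag{10}$$
where $\operatorname{sat}_W$ clips each component to $W$. The **compensation law** is
$$z_k=\tilde x_k-T\big(B\delta_k+B_uw_{{\rm g},k}\big),\qquad u_{{\rm a},k}=K_ez_k-\delta_k. \tag{11}$$
The vector $z_k$ omits the part of the error that the delayed compensation is about to remove.

> **Algorithm 1: Guided UC-MPC**
>
> *Require:* $\pi$, $K_e$, $T$ and $u_0\in\mathcal U$.
>
> Apply $u_0$ on $I_0$. At each $t_k$, $k\ge1$:
> 1. Measure $x(t_k)$ and compute $\hat f_k$, $\delta_k$, $w_{{\rm g},k}$ from (9) or (10).
> 2. Form the model (7) and run the guide up to $t_{k+1}$.
> 3. Compute $u_{{\rm a},k}$ from (11) and apply (5) on $I_k$.

By *the data* we mean $A,B,B_u,K_e,\mathcal X,\mathcal U$ and upper bounds on $L,l,b_{f_j},b_w$. The next lemma allows an extra perturbation, which is needed in Section 6.3.

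**Lemma 2.** There are $c_1,\lambda>0$ and $T_1\in(0,1]$, depending only on the data, with the following property. Let $\pi$ be admissible, $T\le T_1$ and $(f,w)\in\mathcal F\times\mathcal W$. Add a measurable term $p(t)$ with $\|p(t)\|\le b_p\le1$ to the right side of (1). Then Algorithm 1 gives
$$\|x(t)-x_{\rm g}(t)\|\le\rho_T(t)+c_1b_p,\qquad\|u_{{\rm a},k}\|\le c_1(T+b_p)$$
for all $t\ge0$ and $k\ge1$, where
$$\rho_T(t)\triangleq c_1T\big(T+b_w+e^{-\lambda t}\big). \tag{12}$$

The proof is in the appendix. The constants do not depend on $\pi$.

**Remark 2 (Comparison with the $\mathcal L_1$ bounds).** Fix the feedback and predictor gains in [1], and take a common filter bandwidth $k_f\ge1$. In the notation of [1], the state bounds contain $\|\mathcal G_{xm}\|_{\mathcal L_1}b_f$. Evaluating $\mathcal G_{xm}$ at $s=k_f$ shows that this is at least of order $1/k_f$ in some channel. The input bounds contain $\gamma_2$, which is at least of order $k_fT$ by [1, (27e), (27g)], since the transfer function in (27g) has feedthrough $k_fB^\dagger$. One of the two terms is therefore at least of order $\sqrt T$ for every such bandwidth. With $p=0$, both bounds of Lemma 2 are $O(T)$.

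## 6 Guided UC-MPC: Design and Guarantees

### 6.1 Nominal MPC with Partial Cancellation

Stack the uncertainties as $\psi=(f(t,x);w)\in\mathbb R^n$, and their amplitude bounds $b_{f_j},b_{w_i}$ as $b\in\mathbb R^n$. For a Hurwitz matrix $A_m=A+BK_x$ and any $M\in\mathbb R^{m\times n}$, consider the ideal controller
$$u=u_{\rm n}+K_x(x-x_{\rm n})-M\psi. \tag{13}$$
The choice $M=0$ is tube MPC, and $M=[I\ 0]$ is full cancellation. Other choices cancel partially or shift effort between actuators.

With $G=[B\ B_u]-BM$, the deviation $\zeta=x-x_{\rm n}$ obeys $\dot\zeta=A_m\zeta+G\psi$ and $\zeta(0)=0$. Hence $\zeta$ and $u-u_{\rm n}$ stay in the centered boxes $\mathcal E$ and $\mathcal V$ with radii
$$\rho^i=\sum_kb_k\int_0^\infty\!\big|(e^{A_mt}G)_{ik}\big|dt,\qquad\rho_u^j=\sum_kb_k\Big(|M_{jk}|+\int_0^\infty\!\big|(K_xe^{A_mt}G)_{jk}\big|dt\Big). \tag{14}$$
The nominal MPC is then any standard MPC for (3), such as that of [20], with the constraint sets
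$$\mathcal X_{\rm n}=\mathcal X\ominus\mathcal E\ominus\Omega(\rho_T(0)),\qquad\mathcal U_{\rm n}=\mathcal U\ominus\mathcal V\ominus\Omega(c_1T). \tag{15}$$

### 6.2 Non-emptiness by Joint Design

The sampling terms in (15) are independent of $K_x$ and $M$. This removes the circular dependence noted in [1, Section 6.3], and the invariant-ellipsoid method of [21] applies.

**Lemma 3.** Fix $\lambda_0>0$ and $s_1,\dots,s_m\ge0$. Suppose that $V\succ0$, $Y$, $M$ and $\mu\in\mathbb R_+^n$ satisfy
$$\begin{bmatrix}AV+BY+(AV+BY)^\top+\lambda_0V&G\\G^\top&-\operatorname{diag}\mu\end{bmatrix}\preceq0,\quad\sum_k\mu_kb_k^2\le\lambda_0,\quad\begin{bmatrix}s_j^2&Y_j\\Y_j^\top&V\end{bmatrix}\succeq0 \tag{16}$$
for every row $Y_j$ of $Y$. Then $K_x=YV^{-1}$ is stabilizing, $\rho^i\le\sqrt{V_{ii}}$, and $\rho_u^j\le s_j+\sum_k|M_{jk}|b_k$.

*Proof.* Let $h=\zeta^\top V^{-1}\zeta$. A congruence with $\operatorname{diag}(V^{-1},I)$ gives $\dot h\le-\lambda_0h+\sum_k\mu_k\psi_k^2$. Thus $A_m$ is Hurwitz, and $h\le1$ for every measurable $\psi$ with $|\psi_k|\le b_k$. It follows that $|\zeta_i|\le\sqrt{V_{ii}}$ and $|(K_x\zeta)_j|^2\le Y_jV^{-1}Y_j^\top\le s_j^2$. The weighted sums of integrals in (14) are exactly the suprema of $|\zeta_i|$ and $|(K_x\zeta)_j|$ over time and over these signals. ∎

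For box constraints, upper bounds on $V_{ii}$ and $\sum_k|M_{jk}|b_k$ enforce non-emptiness of (15). These bounds and (16) are jointly convex in $(V,Y,M,\mu)$.

### 6.3 Design without a Given Ideal Controller

The family (13) may fail although another ideal controller succeeds. We now search over all ideal controllers.

**Assumption 2.** The tube $\tilde{\mathcal X}$ is constant, and $x_{\rm n}$ converges at a known rate.

For $T\le1$, choose $k_0$ such that $\|x_{\rm n}(t)-x_{\rm n}(t_{k_0})\|\le T$ for $t\ge t_{k_0}$. Let $S$ bound $\|\dot x_{\rm n}\|$. Let it also bound $\|\dot x\|$ over one time unit for all solutions of (1) that start in $\mathcal X\oplus\Omega(1)$ with inputs in $\mathcal U$. Put
$$\kappa=2S+2+2\big\|[B\ B_u]^{-1}\big\|\big(1+\|B\|l+(\|A\|+\|B\|L)(S+1)\big).$$

For $\varepsilon\ge0$, the **game** $\Gamma(T,\varepsilon)$ starts at $y_0=x_0$. In round $k$, the controller picks $u_k\in T\mathbb Z^m\cap(\mathcal U\ominus\Omega(\varepsilon))$. The opponent then picks $y_{k+1}\in x_0+T^2\mathbb Z^n$. This determines $(g_k,\omega_k)$ through
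$$(y_{k+1}-y_k)/T=Ay_k+B(u_k+g_k)+B_u\omega_k. \tag{17}$$
The opponent's move must be *legal*, meaning that for all $j$ and all $i<k$,
$$\omega_k\in W\oplus\Omega(\kappa T),\quad|g_{k,j}|\le\beta_j(y_k)+\kappa T,\quad|g_{k,j}-g_{i,j}|\le\varrho_j(t_k,y_k;t_i,y_i)+2\kappa T. \tag{18}$$
The game is *won* if the controller has a strategy that always supplies an input and keeps every $y_k$ *safe*:
$$y_k\in\mathcal C(t_{\min\{k,k_0\}})\ominus\Omega(\varepsilon+\kappa T). \tag{19}$$

The last condition in (18) follows from the second when $k-i\ge N_0\triangleq\lceil\max_j2b_{f_j}/(l_jT)\rceil$. A position therefore consists of $\min\{k,k_0\}$, the state $y_k$, and the preceding $N_0$ states and inputs. Only finitely many positions have all their states safe.

The usual safety iteration [22] solves the game. It repeatedly deletes each position at which every input allows a legal move to an unsafe or deleted position. The game is won exactly when the initial position is safe and survives. In that case, any input whose legal successors all survive may be played. Minimizing a cost over these inputs is recursively feasible by construction.

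**Lemma 4.** Under Assumptions 1 and 2, there are $c_2>0$ and $T_2\in(0,T_1]$, depending only on the data and $S$, such that the following hold for $T\le T_2$ and $\varepsilon\ge0$.

(i) If $\Gamma(T,\varepsilon)$ is won, a finite-memory sampled-data controller with zero-order hold achieves (4) with margins $(\varepsilon,\varepsilon)$.

(ii) If an ideal controller achieves (4) with margins $(\varepsilon+c_2T,\varepsilon+c_2T)$, then $\Gamma(T,\varepsilon)$ is won.

The proof is in the appendix.

### 6.4 Formal Guarantees of Guided UC-MPC

**Theorem 1.** Consider the plant (1) under Assumption 1, with a nominal trajectory (3).

(a) Let $T\le T_1$. If an ideal controller $\pi$ achieves (4) with margins $(\rho_T,c_1T)$, then Algorithm 1 guided by $\pi$ ensures
$$x(t)\in\mathcal X,\qquad u(t)\in\mathcal U,\qquad x(t)-x_{\rm n}(t)\in\tilde{\mathcal X}(t)$$
for all $t\ge0$ and all $(f,w)\in\mathcal F\times\mathcal W$.

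(b) Let Assumption 2 hold and $T\le T_2$. Solving $\Gamma(T,0)$ either gives a finite-memory zero-order-hold controller achieving (4), or proves that no ideal controller achieves (4) with margins $(c_2T,c_2T)$.

(c) Under Assumption 2, some ideal controller achieves (4) with positive constant margins if and only if $\Gamma(T,\varepsilon)$ is won for some $T\le T_2$ and $\varepsilon>0$.

*Proof.* In (a), $\pi$ is admissible. By Lemma 1(i), the guide is a trajectory of $\pi$, so $x_{\rm g}(t)\in\mathcal C(t)\ominus\Omega(\rho_T(t))$ and $u_{\rm g}(t)\in\mathcal U\ominus\Omega(c_1T)$. Lemma 2 with $b_p=0$ gives $x(t)\in\mathcal C(t)$ for all $t$, and $u(t)\in\mathcal U$ for $t\ge T$. On $I_0$, $u=u_0\in\mathcal U$.

Part (b) is Lemma 4 with $\varepsilon=0$. For (c), suppose both margins are at least $2\varepsilon>0$, and apply Lemma 4(ii) with $T\le\min\{T_2,\varepsilon/c_2\}$. The converse follows from Lemma 4(i), because sampled-data controllers are ideal controllers. ∎

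**Corollary 1 (Partial cancellation).** Let Assumption 1 hold, let $A_m$ be Hurwitz, and let $T\le T_1$. Suppose the nominal MPC keeps $(x_{\rm n},u_{\rm n})$ in the sets (15). Then Algorithm 1 guided by (13) achieves (4) with $\tilde{\mathcal X}(t)=\mathcal E\oplus\Omega(\rho_T(t))$.

*Proof.* By (14) and (15), the law (13) has the margins required in Theorem 1(a). ∎

**Corollary 2 (Relation to UC-MPC).** Suppose the hypotheses of [1, Theorem 1] hold, with tube radii $\tilde\rho^i$. Keep the gain $K_x$ and the nominal trajectory used there, and let $M=[I\ 0]$. For all sufficiently small $T$, Algorithm 1 guided by (13) keeps $x\in\mathcal X$ and $u\in\mathcal U$, and
$$|x_i(t)-x_{{\rm n},i}(t)|\le\rho^i+\rho_T(t)<\tilde\rho^i,\qquad\forall t\ge0.$$

The proof is in the appendix. When $b_w=0$, we have $\rho^i=0$, so the tube radius decays exponentially to $c_1T^2$.

### 6.5 Sharpness of the Margins

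**Theorem 2.** Let $T\le1$, $m=1$, $x_0=0$, $x_{\rm n}\equiv0$, $\beta_1\equiv1$ and $l_1=1$.

(a) Let $A=-I_2$, $B=(1,1)^\top$, $B_u=(1,-1)^\top$ and $b_w\le1$. The ideal law $u=-f-w$ gives $x_1\equiv0$, $|x_2|\le2$ and $|u|\le2$. Every sampled-data controller, even with unconstrained inputs, satisfies
$$\sup_{f,w}|x_1(T)|\ge T/e,\qquad\sup_{f,w}|x_1(t_k)|\ge\big(T^2/2+b_wT\big)/e\quad\forall k\ge1.$$

(b) Let $\dot x=x+u+f$ and $\mathcal U=[-1-\varepsilon_u,1+\varepsilon_u]$. The ideal law $u=-f$ gives $x\equiv0$ with input margin $\varepsilon_u$. If $0\le\varepsilon_u<T$, every sampled-data controller with values in $\mathcal U$ has an unbounded trajectory.

*Proof.* The claims about the ideal laws follow by substitution.

(a) Let $f^\pm$ and $w^\pm$ vanish before $t_{k-1}$. Afterwards, let $f^\pm=\pm\min\{t-t_{k-1},1\}$ and $w^\pm=\pm b_w$. The samples agree up to $t_{k-1}$, so the inputs agree up to $t_k$. Therefore
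$$x_1^+(t_k)-x_1^-(t_k)=2\int_0^Te^{-(T-s)}(s+b_w)\,ds\ge2\big(T^2/2+b_wT\big)/e.$$
The same argument on $I_0$, with $f^\pm\equiv\pm1$ and $w=0$, gives the first bound.

(b) For $f^\pm\equiv\pm1$, we have $x^+(T)-x^-(T)=2(e^T-1)\ge2T$. Hence $x^+(T)\ge T$ or $x^-(T)\le-T$. In the first case, $\dot x^+\ge x^+-\varepsilon_u$ and $x^+(T)>\varepsilon_u$, so $x^+\to\infty$. The second case is symmetric. ∎

In (a), take $\mathcal X=\Omega(3)$, $\mathcal U=[-3,3]$ and $\tilde{\mathcal X}(t)=\{\xi:|\xi_1|\le\varepsilon_x(t)\}$ with $\varepsilon_x\le1$. The ideal law then has margins $(\varepsilon_x,1)$. Any version of Theorem 1(a) therefore needs a state margin of order $T^2+b_wT$ at every $t_k$, $k\ge1$, and of order $T$ at $t_1$. By (b), it also needs an input margin of order $T$, however large the state margin is. We make no optimality claim about $c_1$ or $\lambda$.

### 6.6 Computational Complexity Analysis

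- **Linear ideal controllers.** The offline design is the semidefinite program (16), with a search over $\lambda_0$ and the $s_j$. In Corollary 1, the envelopes can be replaced by $d_j=\operatorname{med}(-b_{f_j},\hat f_{k,j},b_{f_j})$. The bounds (14) hold for this signal, and (8) is immediate, so the proofs are unchanged. The online overhead is one linear simulation and a few matrix-vector products.
- **General ideal controllers.** Algorithm 1 must simulate $\pi$ against (7). Data older than $2b_{f_j}/l_j$ do not affect current values of (6).
- **Complete search.** For fixed problem parameters, $\Gamma(T,\varepsilon)$ has at most $(k_0+1)\exp(O(T^{-1}\log T^{-1}))$ positions. We treat the membership tests in its definition as elementary operations. The search is finite, but it is not practical for large systems.

## 7 Case Studies

The bounds in this section are analytical. No simulations are reported.

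### 7.1 F-16 Longitudinal Motion Control

The model in [1, Section 7.1] has state $(\gamma,q,\alpha)$, elevator input $u_1$, flaperon input $u_2$, and
$$A=\begin{bmatrix}0&0.0067&1.34\\0&-0.869&43.2\\0&0.993&-1.34\end{bmatrix},\quad B=\begin{bmatrix}0.169&0.252\\-17.3&-1.58\\-0.169&-0.252\end{bmatrix},\quad B_u=\begin{bmatrix}0.1061\\0\\0.1061\end{bmatrix}.$$
On $|\alpha|\le4$, its uncertainties satisfy $|f_1|\le4.32$, $|f_2|\le1.62$ and $|w|\le3$.

Below, $\gamma,q,\alpha$ denote deviations from the nominal trajectory. Let $\theta=\gamma+\alpha$ and $\nu=u-u_{\rm n}+f$. Then $\dot\theta=0.9997q+0.2122w$. Choose the elevator so that
$$17.3\nu_1=-0.869q+43.2\alpha-1.58\nu_2-\chi,\qquad\chi=-32q-256\,\theta/0.9997.$$
This gives $\dot q=\chi$ and a double pole at $-16$. The peak-to-peak gains from $0.2122w$ to $\theta$, $0.9997q$ and $0.9997\chi$ are $1/8$, $1$ and $32/e$. Hence $|\theta|\le0.0796$, $|q|\le0.637$ and $|\chi|\le7.50$.

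With rounded coefficients, the variable $a=\alpha-(0.169/17.3)q$ obeys
$$\dot a=-1.762a+0.9843q-0.2366\nu_2+0.1061w.$$
We consider two flaperon laws. Both lead to controllers of the form (13).

- **Design I** cancels $f_2$. It takes $\nu_2=k_qq$, with $k_q\approx2.048$ chosen so that $\dot a=-1.762a+\dot\theta/2$. Then $|a|\le0.0796$ and $|\nu_2|\le1.305$.
- **Design II** leaves $u_2=u_{{\rm n},2}$, so that $\nu_2=f_2$. Then $|a|\le0.755$.

The triangle inequality gives the following bounds on (14). The $O(T)$ terms in (15) must be added to the last two rows.

| Design | $\gamma$ | $q$ | $\alpha$ | Elevator reserve | Flaperon reserve |
|---|---|---|---|---|---|
| [1, Table 1], last row | 0.40 | 1.28 | 0.11 | 9.93 | 3.14 |
| I | 0.17 | 0.64 | 0.09 | 5.12 | 2.93 |
| II | 0.85 | 0.64 | 0.77 | 6.84 | 0 |

Design I improves every entry through its choice of gain and the sharper reserve formula. Design II uses partial cancellation. With the stated amplitude bounds and a flaperon limit below $1.62$ degrees, the tightened input set of [1] is empty for every gain and filter. Design II gives nonempty sets (15) for every positive flaperon limit once $T$ is small, at the cost of wider tubes for $\gamma$ and $\alpha$.

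### 7.2 Compensation through Another Channel

This example shows that Theorem 1 also goes beyond all guarantees based on amplitude bounds alone. Consider
$$\dot x_1=-x_1+x_2+u_1+f_1(t),\qquad\dot x_2=-x_2+u_2,\qquad x(0)=0,$$
with $|f_1|\le1$, $|\dot f_1|\le1$, $|u_1|\le1/4$, $|u_2|\le3$ and $\mathcal X=\Omega(3)$. Direct cancellation is impossible, so [1, Theorem 1] does not apply.

The ideal law $u_1=0$, $u_2=-f_1-\dot f_1$ gives $x_2+f_1=f_1(0)e^{-t}$ and $x_1=f_1(0)te^{-t}$. It satisfies the constraints with positive margins. For small $T$, Algorithm 1 therefore satisfies them too, with
$$\limsup_{t\to\infty}|x_1(t)|\le c_1T^2.$$

A guarantee that uses only $|f_1|\le1$ must also cover $f_1=\sin24t$. Write $[h]=\frac2\tau\int_0^\tau h(t)e^{-24\mathrm it}dt$. As $\tau\to\infty$, we have $|[f_1]|\to1$ and
$$(1+24\mathrm i)[x_2]=[u_2]+o(1),\qquad(1+24\mathrm i)[x_1]=[x_2]+[u_1]+[f_1]+o(1).$$
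Every input within the limits thus has $2\limsup|x_1|\ge(1-\frac12-\frac6{24})/25$. No such guarantee can fall below $1/200$, whatever the sampling period.

## 8 Conclusion

For stabilizable linear plants with bounded Lipschitz matched uncertainty and bounded unmatched disturbance, uncertainty compensation does not require full cancellation. Guided UC-MPC attains any constraints and tube that a deterministic causal controller attains with margins of order $T$. Without unmatched disturbance, the state margin decays to order $T^2$. These orders are unavoidable in general.

The analysis assumes exact state samples and no limits on input rates, and its constants have not been optimized. The convex design is only sufficient, while the complete search needs Assumption 2 and has exponential size. Finding plant classes for which an efficient complete design exists remains open.

## Appendix A. Proofs

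### A.1 Proof of Lemma 1

(i) Constants, the functions $\pm\beta_j$, and the functions $d_j(s)\pm\varrho_j(\cdot,\cdot;s,x_{\rm g}(s))$ all satisfy (2a). Finite-valued suprema and infima preserve (2a). Hence the envelopes and $f_j^k$ satisfy it. In particular, $f^1\in\mathcal F$.

Let $k\ge2$ and suppose $f^{k-1}\in\mathcal F$. Since $f^{k-1}(s,x_{\rm g}(s))=d(s)$ for $s\le t_k$, (2) gives
$$-\beta_j\le\underline f_j^k\le f_j^{k-1}\le\overline f_j^k\le\beta_j.$$
Thus $f^k\in\mathcal F$. At a point $(s,x_{\rm g}(s))$ with $s\le t_k$, (6) also gives $\overline f_j^k\le d_j(s)\le\underline f_j^k$. Both envelopes, and therefore $f_j^k$, equal $d_j(s)$ there.

Moreover, $w^k=w^{k-1}$ on $[0,t_k)$. By causality, runs $k$ and $k-1$ have the same input on $[0,t_k]$. By uniqueness of solutions, they have the same state there.

The upper envelopes decrease with $k$. Their infimum $f^\infty$ belongs to $\mathcal F$ and equals $d$ along the entire guide. Let $w^\infty=w_{{\rm g},i}$ on every $I_i$. Causality and uniqueness show that the trajectory of $\pi$ for $(f^\infty,w^\infty)$ agrees with every run.

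(ii) Let $\eta$ be the right side of (8). We prove the bound on $[0,t_{k+1}]$ by induction on $k\le N$. First, we claim that
$$\underline f_j^k\le f_j+\eta,\qquad\overline f_j^k\ge f_j-\eta. \tag{20}$$
For $k=1$, this follows from (2b). For $k\ge2$ and $s\le t_k$, the induction hypothesis and (2a) give
$$d_j(s)+\varrho_j(t,\xi;s,x_{\rm g}(s))\ge f_j(s,x_{\rm g}(s))-\eta+\varrho_j(t,\xi;s,x_{\rm g}(s))\ge f_j(t,\xi)-\eta.$$
Together with (2b), this proves the second inequality in (20). The first is symmetric.

At $(t,x_{\rm g}(t))$ with $t\in[t_{k-1},t_{k+1}]$, we have $|\hat f_{k,j}-f_j|\le\eta$. Hence
$$f_j-\eta\le\min\{\hat f_{k,j},\overline f_j^k\}\le f_j^k\le\max\{\underline f_j^k,\hat f_{k,j}\}\le f_j+\eta,$$
which completes the induction. ∎

### A.2 Proof of Lemma 2

Let $T\le1$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the data. By Lemma 1(i) and admissibility, the guide stays in $\mathcal X\times\mathcal U$, so $\|\dot x_{\rm g}\|\lesssim1$. Consequently, $\varphi(t)=f(t,x_{\rm g}(t))$ satisfies $\|\varphi(t)-\varphi(s)\|\lesssim|t-s|$.

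*Step 1: the first interval.* On $I_0$, Gronwall's inequality gives $\|\dot x\|\lesssim1$, and hence $\|\tilde x\|\lesssim T$. Since $B^\dagger B_u=0$,
$$\hat f_1=\langle f(\cdot,x)\rangle_0+B^\dagger\langle A(x-x_0)+p\rangle_0.$$
Using $\varphi(0)=f(0,x_0)$ and $z_1=\tilde x_1$, we obtain
$$\|z_1\|\lesssim T,\qquad\sup_{t\le t_2}\|\hat f_1-\varphi(t)\|\lesssim T+b_p. \tag{21}$$

*Step 2: estimation errors.* Fix $N\ge1$. Over $t\in[t_1,t_{N+1}]$ and $1\le k\le N$, define
$$E=\sup\|\tilde x\|,\quad D=\operatorname{ess\,sup}\|\dot{\tilde x}\|,\quad\eta=\sup\|d-\varphi\|,\quad Z=\max\|z_k\|,\quad\Delta=\max\|\delta_k\|,$$
and put
$$Q=T(D+\Delta+b_w)+b_p.$$
All these quantities are finite. On $I_k$, $k\ge1$,
$$\dot{\tilde x}=A\tilde x+B\big(u_{{\rm a},k}+f(t,x)-d\big)+B_u(w-w_{{\rm g},k})+p. \tag{22}$$
Averaging (22) and substituting in (10) gives
$$\hat\sigma_{k+1}=B\langle f(\cdot,x)\rangle_k+B_u\langle w\rangle_k+\langle A(\tilde x-\tilde x_k)+p\rangle_k.$$
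The last term has norm at most $\|A\|TD+b_p\lesssim Q$. Also, $\|f(t,x)-\varphi(t)\|\le LE$ and $\langle w\rangle_k\in W$. For $1\le k\le N$, it follows that
$$\|\hat f_{k+1}-\langle\varphi\rangle_k\|\lesssim E+Q,\qquad\|\hat w_{k+1}-w_{{\rm g},k+1}\|\lesssim Q. \tag{23}$$

Lemma 1(ii), (21), (23) and the Lipschitz bound on $\varphi$ now give $\eta\lesssim T+E+Q$. Since $\delta_1=0$ and $\delta_{k+1}=\hat f_{k+1}-\langle\varphi\rangle_k+\langle\varphi-d\rangle_k$, the same bound holds for $\Delta$. Using (22) and (11) to bound $D$, we have
$$\eta+\Delta\lesssim T+E+Q,\qquad D\lesssim E+Z+\Delta+\eta+b_w+b_p. \tag{24}$$

*Step 3: the compensated error.* Since $\hat\sigma_{k+1}=B\hat f_{k+1}+B_u\hat w_{k+1}$, (10) can be rewritten as
$$\tilde x_{k+1}=\tilde x_k+T\big[A\tilde x_k+Bu_{{\rm a},k}+B\delta_{k+1}+B_u(\hat w_{k+1}-w_{{\rm g},k})\big].$$
Substituting (11) yields
$$z_{k+1}=(I+TA_e)z_k+T\big[TA(B\delta_k+B_uw_{{\rm g},k})+B_u(\hat w_{k+1}-w_{{\rm g},k+1})\big]. \tag{25}$$
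By (23), the bracket in (25) has norm $\lesssim Q$.

Let $P\succ0$ solve $A_e^\top P+PA_e=-I$, and set $\lambda=1/(4\lambda_{\max}(P))$. Take $T$ small enough that $TA_e^\top PA_e\preceq I/2$. Then
$$(I+TA_e)^\top P(I+TA_e)\preceq P-\tfrac T2I\preceq e^{-2\lambda T}P.$$
Hence $\|(I+TA_e)^k\|\lesssim e^{-\lambda t_k}$. Furthermore, $T\sum_{k\ge0}e^{-\lambda t_k}\le T+1/\lambda$, and (11) gives $\|\tilde x(t)-z_k\|\lesssim Q$ on $[t_k,t_{k+1}]$. From (21) and (25),
$$\|z_k\|+\|\tilde x(t)\|\lesssim Te^{-\lambda t}+Q,\qquad t\in[t_k,t_{k+1}],\quad1\le k\le N. \tag{26}$$

*Step 4: closing the estimates.* By (26), $E+Z\lesssim T+Q$. Then (24) gives $\eta+\Delta\lesssim T+Q$ and $D\lesssim T+Q+b_w$. Inserting these bounds in the definition of $Q$ yields
$$Q\le CT(T+b_w)+CTQ+b_p,$$
with $C$ independent of $N$ and $T$. For $T\le1/(2C)$, we obtain $Q\lesssim T(T+b_w)+b_p$.

Since $N$ is arbitrary, (26) proves the state bound for $t\ge T$. Step 1 proves it on $I_0$. Finally, $\|u_{{\rm a},k}\|\lesssim Z+\Delta\lesssim T+b_p$. ∎

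### A.3 Proof of Lemma 4

(i) Round each sample $x(t_k)$ to a nearest grid point $y_k$, and hold on $I_k$ the input prescribed by a winning positional strategy. Suppose that the moves up to $y_k$ are legal. Then $y_k$ is safe. For $t\in[t_k,t_{k+1}]$,
$$\|x(t)-y_k\|\le(S+1)T,\qquad\|x_{\rm n}(t)-x_{\rm n}(t_{\min\{k,k_0\}})\|\le(S+1)T.$$
Since $\kappa\ge2S+2$, (19) gives $x(t)\in\mathcal C(t)\ominus\Omega(\varepsilon)$.

Each rounding error is at most $T^2/2$. Subtracting the average of (1) from (17) gives
$$\big\|B(g_k-f(t_k,y_k))+B_u(\omega_k-\langle w\rangle_k)\big\|\le\big(1+\|B\|l+(\|A\|+\|B\|L)(S+1)\big)T.$$
Thus $\|g_k-f(t_k,y_k)\|$ and $\|\omega_k-\langle w\rangle_k\|$ are at most $\kappa T/2$. The same bounds hold in earlier rounds, so Assumption 1 implies (18). The move $y_{k+1}$ is therefore legal, and induction proves (i).

(ii) Let $\pi$ have the stated margins, with $c_2\ge\kappa+1$ to be fixed below. Start Algorithm 1 with a constant input in $\mathcal U\ominus\Omega(\varepsilon+c_2T)$, and feed it the points $y_k$ as samples. Denote its output by $v(t)$. In round $k$, play a point $u_k\in T\mathbb Z^m$ nearest to $\langle v\rangle_k$. We prove by induction that
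$$y_k\text{ is safe},\qquad v(t)\in\mathcal U\ominus\Omega(\varepsilon+T)\quad\text{on }I_k. \tag{27}$$
By convexity, the second statement makes $u_k$ an allowed input. Both statements hold for $k=0$.

Assume (27) for all rounds $i<k$, and let $y_1,\dots,y_k$ be legal. We represent this play as a trajectory of a slightly perturbed plant. Define $f\in\mathcal F$ by
$$f_j(t,\xi)=\operatorname{med}\Big(-\beta_j(\xi),\ \min_{i<k}\big[g_{i,j}+\varrho_j(t,\xi;t_i,y_i)\big],\ \beta_j(\xi)\Big).$$
By (18), the inner minimum at $(t_i,y_i)$ lies in $[g_{i,j}-2\kappa T,g_{i,j}]$. Clipping is nonexpansive and moves $g_{i,j}$ by at most $\kappa T$. Hence $\|f(t_i,y_i)-g_i\|\le3\kappa T$.

On $I_i$, $i<k$, set $w=\operatorname{sat}_W(\omega_i)$. Define $x$ by $x(0)=x_0$ and
$$\dot x=(y_{i+1}-y_i)/T+B\big(v-\langle v\rangle_i\big).$$
Then $x(t_i)=y_i$ for all $i\le k$. By (17), (18) and the induction hypothesis, $\|\dot x\|$ is bounded in terms of the data and $S$ alone. The function $x$ solves (1) with input $v$ and the additional term
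$$p=A(y_i-x)+B\big(u_i-\langle v\rangle_i\big)+B\big(g_i-f(t,x)\big)+B_u(\omega_i-w).$$
Each summand is $O(T)$. Thus $\|p\|\le c_3T$, where $c_3$ depends only on the data and $S$, and not on $k$, $\varepsilon$ or $c_2$.

Continue the closed loop after $t_k$ with $w=0$ and $p=0$. For $T\le T_2\triangleq\min\{T_1,1/c_3\}$, Lemma 2 gives
$$\|y_k-x_{\rm g}(t_k)\|\le c_4T,\qquad\|u_{{\rm a},k}\|\le c_4T,\qquad c_4=c_1(2+b_w+c_3).$$
Set $c_2=c_4+\kappa+1$. By Lemma 1(i), the guide has the margins of $\pi$. Therefore $v=u_{\rm g}+u_{{\rm a},k}$ satisfies (27), and $y_k\in\mathcal C(t_k)\ominus\Omega(\varepsilon+(\kappa+1)T)$. Replacing $t_k$ by $t_{\min\{k,k_0\}}$ moves $x_{\rm n}$ by at most $T$, so $y_k$ is safe. ∎

### A.4 Proof of Corollary 2

We use the notation of [1, Section 5.1 and Algorithm 1]. That design provides $\gamma_1,\gamma_2>0$ and numbers $\check\rho_r^i$ satisfying
$$\|\mathcal H^i_{\check xm}\|_{\mathcal L_1}\|u_{\rm opt}\|_{\mathcal L_\infty}+\|\mathcal H^i_{\check xu}\|_{\mathcal L_1}b_w+\check\rho^i_{\rm in}<\check\rho_r^i, \tag{28}$$
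where $u_{\rm opt}=u_{\rm n}-K_xx_{\rm n}$. The three terms bound the contributions of $u_{\rm opt}$, $w$ and $x_0$ to the $i$th state of
$$\dot x=A_mx+Bu_{\rm opt}+B_uw. \tag{29}$$
The sets $\mathcal X_r$ and $\mathcal X_a$ are the intersections of $\mathcal X$ with the centered boxes of radii $\check\rho_r^i$ and $\check\rho_r^i+\gamma_1$. The nominal trajectory respects $\mathcal X$ and $\mathcal U$ tightened by radii
$$\tilde\rho^i\ge\|\mathcal H^i_{\check xu}\|_{\mathcal L_1}b_w+\gamma_1,\qquad\tilde\rho_u^j=b_{f_j,\mathcal X_r}+\gamma_2+\sum_i|(K_x)_{ji}|\tilde\rho^i.$$

With $M=[I\ 0]$, the closed loop under (13) is exactly (29), and $\rho^i$ is the worst-case peak of $|x_i-x_{{\rm n},i}|$. Hence $\rho^i\le\tilde\rho^i-\gamma_1$, and the ideal state lies in $\mathcal X\ominus\Omega(\gamma_1)$. By (28), it also lies in $\mathcal X_r$, and therefore in $\mathcal X_a\ominus\Omega(\gamma_1)$.

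Now take $\mathcal X_a$ as the state constraint. Use the Lipschitz constants of $f$ on $\mathcal X_a$, and set
$$\beta_j=\min\big\{b_{f_j,\mathcal X_a},\ b_{f_j,\mathcal X_r}+L_j\operatorname{dist}(\cdot,\mathcal X_r)\big\}.$$
These bounds hold on $\mathcal X_a$, so Remark 1 applies. Along every ideal trajectory,
$$|u_j-u_{{\rm n},j}|\le b_{f_j,\mathcal X_r}+\sum_i|(K_x)_{ji}|\rho^i\le\tilde\rho_u^j-\gamma_2.$$
The ideal input thus lies in $\mathcal U\ominus\Omega(\gamma_2)$. Theorem 1(a), with tube $\mathcal E\oplus\Omega(\rho_T(t))$, applies once $T\le T_1$, $\rho_T(0)<\gamma_1$ and $c_1T\le\gamma_2$. This proves the claim. ∎
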